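\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\etal}{\textit{et al}.}

\title{A Parallel Time Lower Bound for Approximating\\ Metric Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The push-relabel algorithm of Lahn, Raghvendra and Zhang approximates optimal transport (OT) within an additive error of $\eps$ in $O(\log n/\eps^2)$ parallel time. Only one of its steps takes more than constant time, and none uses the triangle inequality. We ask whether the dependence on $n$ can be removed if the cost is a metric and we accept a constant factor on top of the additive error.

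We show that it cannot, however large the factor. Fix $0<\eps<1/2$ and consider metrics of diameter at most $1$. A randomized CRCW PRAM with polynomially many processors needs $\Omega(\log^{\eps}n)$ time even to distinguish OT distance at most $\eps$ from OT distance at least $1-\eps$. Any factor below $2m+1$, with a small enough constant additive error, needs $\Omega((\log n/\log\log n)^{1/m})$ time. These bounds are unconditional. They follow from a new switching lemma for subgraphs of a high-girth graph, and from a product in which every factor adds two to the gap.
\end{abstract}

\section{Introduction}
Optimal transport (OT) is a standard way to compare distributions, and large instances are solved approximately and in parallel. Lahn, Raghvendra and Zhang~\cite{lrz} gave a combinatorial algorithm with an additive error of $\eps$ that runs in $O(1/\eps^2)$ phases. A phase consists of a maximal matching computation, a push and a relabel. The last two take constant parallel time, so the maximal matching alone accounts for the dependence on $n$ in their bound of $O(\log n/\eps^2)$. The parallel time bounds of first-order methods~\cite{jst} also contain logarithmic factors in $n$.

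These algorithms accept arbitrary costs. When OT serves as a distance, the cost is a metric, and this is known to help. Random partitions approximate metric OT within a logarithmic factor~\cite{charikar,ckr}. If a constant additive error is also allowed, they do so in \emph{constant} parallel time (Lemma~\ref{lem:upper}). It is therefore natural to ask:
\begin{quote}
\emph{For metric costs, can OT be approximated within a constant factor and a constant additive error in constant parallel time, or at least in $(\log\log n)^{O(1)}$ time?}
\end{quote}

Existing lower bounds do not settle this question. A purely multiplicative approximation decides whether two counts are equal, even on a two-point metric, and so it needs $\Omega(\log n/\log\log n)$ time~\cite{bh}. An additive error removes this obstacle, because approximate counting takes constant time~\cite{ab,stockmeyer}. The closest results that we know of concern restricted algorithms for matching. Kuhn, Moscibroda and Wattenhofer~\cite{kmw} bound the number of rounds of algorithms that communicate only along edges, and Cavalar~\etal~\cite{cavalar} bound the size of monotone circuits. Query lower bounds for OT~\cite{abrr} limit the work but not the time. The triangle inequality adds a further difficulty. A graph can be encoded as a metric by giving its edges cost $1/3$ and its non-edges cost $1$. This encoding cannot create a gap larger than $3$, since a non-edge may be bridged by three edges.

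In this paper, we answer the question in the negative. We first fix the setting. An instance consists of two sets $A$ and $B$ of $n$ points, each point having mass $1/n$, and a metric $c$ on $A\cup B$ of diameter at most $1$. The entire distance matrix is part of the input, with $O(\log n)$-bit rational entries. The OT distance $W$ is the smallest average edge cost of a perfect matching between $A$ and $B$. This is the assignment problem, so our lower bounds also apply to general OT.

A \emph{circuit} consists of AND and OR gates of unbounded fan-in, whose inputs may be negated. Its size is the number of gates. A \emph{randomized circuit} is a distribution over circuits. By a \emph{PRAM} we mean a randomized priority CRCW PRAM with polynomially many processors and $O(\log n)$-bit words. A PRAM that runs in time $t\le n$ can be simulated by a randomized circuit of depth $O(t)$ and polynomial size~\cite{sv}. Logarithms are to base $2$.

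\paragraph{Our Results:} We prove the following bounds.
\begin{itemize}
\item For every $m\ge1$, a randomized circuit of size $s\ge n$ that distinguishes $W\le\frac1{2m+1}+\frac1{\log n}$ from $W\ge1-\frac1{\log n}$ has depth
\[
\Omega\Bigl(\bigl(\log n/\log\log s\bigr)^{1/m}\Bigr)
\]
(Theorem~\ref{thm:main}). For fixed $m$ and constant depth, the size must therefore be $\exp(n^{\Omega(1)})$.

\item Fix $\alpha\ge1$ and $0<\eps<1$. A PRAM that finds a transport plan of cost at most $\alpha W+\eps$, or only estimates $W$ to this accuracy, needs $(\log n)^{\Omega(1)}$ time (Theorem~\ref{thm:plans}). Together with~\cite{lrz}, this shows that the parallel time is $(\log n)^{\Theta(1)}$ for all such $\alpha$ and $\eps$.
\end{itemize}

For $m=1$, our bound is within a factor of $O(\log\log n)$ of the running time in~\cite{lrz}. Our main contribution is the case $m\ge2$, where the gap exceeds $3$. There, we do not determine the exact exponent of $\log n$. Our instances are general metrics, and the question remains open for high-dimensional Euclidean and $L_1$ costs.

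We hide a large matching under several layers of edges, each incident on a small set of vertices. Layers with geometrically spaced degrees go back to~\cite{kmw}. Here, each layer is a random restriction that removes one level of the circuit, as in H{\aa}stad's method~\cite{hastad}. The analysis borrows the spread argument used for robust sunflowers~\cite{rossman,alwz}. Like Cavalar~\etal~\cite{cavalar}, we apply it to the vertices of a family of edge sets. The new ingredients are a restriction that forces short walks to repeat an edge type, a switching lemma for this restriction, and a product that turns the repetitions into distance.

\paragraph{Organization:} Section~\ref{sec:construction} describes the hard instances. Section~\ref{sec:analysis} bounds their OT distances and shows that shallow circuits cannot tell them apart. Section~\ref{sec:extend} extends the bound to algorithms that return a plan, and shows that it cannot be extended to logarithmic factors.

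\section{Construction}
\label{sec:construction}
In this section, we construct a random pair of graphs $G^-\subseteq G^+$, which we call a \emph{block}. We then combine $m$ independent blocks into two OT instances.

\subsection{Preliminaries}
We identify a graph with its edge set, and a set with its vector of indicator bits. A \emph{$\rho$-random} subset contains each element independently with probability $\rho$. A \emph{$w$-DNF} is an OR of terms, each of which is an AND of at most $w$ literals. An OR of decision trees of depth at most $w$ is a $w$-DNF. We use two classical results.

\begin{lemma}[H{\aa}stad~\cite{hastad}; see~{\cite[Section~4.4]{odonnell}}]
\label{lem:hastad}
Let $f$ be a $w$-DNF. Independently leave each variable free with probability $\theta$, and otherwise fix it to a uniformly random bit. The resulting function has decision tree depth at least $T$ with probability at most $(5\theta w)^T$.
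\end{lemma}

\begin{lemma}[Erd\H{o}s and Sachs~\cite{es}]
\label{lem:girth}
For all $\Delta,g\ge3$, there is a $\Delta$-regular graph with at most $4\Delta^g$ vertices and girth greater than $g$.
\end{lemma}

A block depends on integers $w\ge10$, $1\le k,r\le w$ and $D\ge1$. We set
\[
\delta=w^{-5},\qquad
\gamma=\frac{\delta}{6w^2(20w-1)(1-\delta)},\qquad
p=\frac{\gamma}{rD},
\]
\[
K=\frac{30w}{p},\qquad q=\frac1{8K^3},\qquad
d=\bigl\lceil w^8q^{-(k+1)}\bigr\rceil .
\]
Since $\delta/(120w^3)\le\gamma\le\delta$, we have $p\le w^{-5}$ and $w\le K\le w^{14}D$. It follows that $w^{-43}D^{-3}\le q\le w^{-3}$ and
\begin{equation}
wDd\le (wD)^{100k}. \label{eq:growth}
\end{equation}

Apply Lemma~\ref{lem:girth} and take the bipartite double cover. This gives a $Dd$-regular bipartite \emph{host graph} $(V,E)$ with $N\le4(Dd)^{4r}$ vertices on each side and girth greater than $4r$. In particular, two vertices are joined by at most one path of length at most $2r$.

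Partition $E$ into $Dd$ perfect matchings, indexed by $\{1,\dots,D\}\times\{1,\dots,d\}$. An edge in the matching $(\tau,j)$ has \emph{color} $(\tau,j)$ and \emph{type} $\tau$. Thus, every vertex has one edge of each color and $d$ edges of each type.

A \emph{label} is a pair $(i,\tau)$ consisting of a \emph{level} $i\in\{1,\dots,r\}$ and a type $\tau$. Suppose that the vertices have labels and that a set $Z\subseteq V$ is \emph{marked}. We say that an edge $uv$ of type $\tau$ is \emph{permitted} if, possibly after exchanging $u$ and $v$,
\begin{itemize}
\item[(a)] $v$ is marked and has label $(1,\tau)$, or
\item[(b)] both are marked, $v$ has label $(i,\tau)$, and $u$ has level $i-1$, or
\item[(c)] both are marked and have level $r$.
\end{itemize}
Labels of unmarked vertices play no role, and an edge with no marked end point is not permitted. A permitted edge remains permitted when more vertices are marked.

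\subsection{Blocks}
Initially, $G^-$ is empty and every edge of $E$ is \emph{undecided}. We execute $k$ \emph{phases} with independent randomness. Each phase has three steps:
\begin{itemize}
\item[(I)] \emph{Marking step:} Give every vertex an independent, uniformly random label. Mark a $\delta$-random set $Z\subseteq V$.
\item[(II)] \emph{Insertion step:} Choose a $p$-random set $H\subseteq E$, and let $X$ be the set of permitted edges of $H$. Add the undecided edges of $X$ to $G^-$.
\item[(III)] \emph{Thinning step:} Choose a $q$-random set $S'\subseteq E$, and let $S$ be the set of its edges that have no end point in $Z$. An undecided edge remains undecided if and only if it lies in $S$.
\end{itemize}
After the last phase, we choose a $q$-random set $S''\subseteq E$. The graph $G^+$ consists of $G^-$ and the undecided edges of $S''$.

A vertex is a \emph{survivor} if no phase marks it. Each vertex is a survivor with probability at least $1-k\delta\ge1-w^{-4}$. A block has the following properties:
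\begin{itemize}
\item[(P1)] Every walk in $G^-$ between two survivors, of length at least $1$ and at most $r$, has two consecutive edges of the same type.
\item[(P2)] For every type $\tau$, a maximum matching among the edges of $G^+$ of type $\tau$ has expected size at least $(1-4w^{-4})N$.
\item[(P3)] If $|E|<2^w$, then every circuit $f$ on the edge bits with depth at most $k$ and size at most $s$ satisfies $\Pr[f(G^-)\ne f(G^+)]\le s2^{-w}+w^{-2}$.
\end{itemize}
We prove (P1) and (P2) now, and (P3) in Section~\ref{sec:switch}.

\paragraph{Proof of (P1):}
Mark all non-survivors, and give each the label that it had in the first phase that marked it. An edge inserted in phase $j$ was undecided, so neither of its end points was marked earlier. Any end point marked in phase $j$ therefore keeps its label from that phase. Consequently, every edge of $G^-$ is permitted under these marks and labels.

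Let $v_0,\dots,v_\ell$ be a walk in $G^-$ with $1\le\ell\le r$, where $v_0$ is a survivor and consecutive edges have different types. We claim that, for $i\ge1$, the vertex $v_i$ is marked, its level is at most $i$, and its label has the type of the edge $v_{i-1}v_i$.

Since $v_0$ is unmarked, only rule (a) can permit $v_0v_1$. This proves the claim for $i=1$. Suppose that it holds for some $i<\ell$. Rule (c) does not apply to $v_iv_{i+1}$, because $v_i$ has level less than $r$. Rules (a) and (b) do not apply with $v=v_i$, because the edge has the wrong type. So one of them applies with $v=v_{i+1}$, which gives the claim for $i+1$. Hence $v_\ell$ is not a survivor, and (P1) follows.

\paragraph{Proof of (P2):}
Consider the edges of type $\tau$ that lie in $S''$ and in all $k$ sets $S'$. They form a $q^{k+1}$-random subgraph of a $d$-regular graph. Every degree in this subgraph has mean $\bar d=dq^{k+1}\ge w^8$ and variance at most $\bar d$.

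Give each of its edges weight $1/\bar d$. The expected total weight is $N$. Then reduce the weights at every vertex whose load exceeds $1$. The expected loss is at most
\[
\sum_{v\in V}\E\,\bigl|\deg(v)/\bar d-1\bigr|\le 2N/\sqrt{\bar d}\le2Nw^{-4}.
\]
The result is a fractional matching in a bipartite graph, so there is a matching that is at least as large. Discarding its edges at non-survivors loses at most $2Nw^{-4}$ more in expectation. The remaining edges lie in $G^+$, which proves (P2).

\subsection{Combining the Blocks}
Given $m$ with $2m\le w$, we set $r=2m$ and $D_0=1$. For $i=1,\dots,m$, let $(G_i^-,G_i^+)$ be an independent block with $D_{i-1}$ types, and let $D_i$ be its number of colors. All blocks use the same $w$, $k$ and $r$. For $i\ge2$, we identify the types of block $i$ with the colors of block $i-1$. Let $A_i$ and $B_i$ be the two sides of block $i$, each of size $N_i$.

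Let $G_i$ be a subgraph of the $i$th host graph. The \emph{product} of $G_1,\dots,G_m$ is the bipartite graph with sides $A_1\times\dots\times A_m$ and $B_1\times\dots\times B_m$, each of size $n'=N_1\cdots N_m$, in which $(a_1,\dots,a_m)$ is adjacent to $(b_1,\dots,b_m)$ when
\begin{itemize}
\item $a_ib_i\in G_i$ for every $i$, and
\item the type of $a_ib_i$ is the color of $a_{i-1}b_{i-1}$ for every $i\ge2$.
\end{itemize}

For $n\ge(n')^2$, take $\lfloor n/n'\rfloor$ disjoint copies of the product, and add isolated vertices until each side has $n$ vertices. Fewer than $\sqrt n$ are added to each side. With $\mathrm{dist}$ denoting the shortest path distance in this graph, we define
\[
c(u,v)=\min\Bigl\{1,\frac{\mathrm{dist}(u,v)}{2m+1}\Bigr\}.
\]
This is a metric of diameter at most $1$. We denote by $\mathcal I^+$ the instance obtained from $G_1^+,\dots,G_m^+$, and by $\mathcal I^-$ the instance obtained from $G_1^-,\dots,G_m^-$.

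\section{Analysis}
\label{sec:analysis}
In Section~\ref{sec:gap}, we use (P1) and (P2) to separate the OT distances of $\mathcal I^+$ and $\mathcal I^-$. In Section~\ref{sec:switch}, we prove (P3). In Section~\ref{sec:depth}, we choose the parameters and obtain the lower bound.

\subsection{Cost Gap}
\label{sec:gap}

\begin{lemma}
\label{lem:plus}
With probability at least $1-4w^{-2}$, the instance $\mathcal I^+$ has $W\le\frac1{2m+1}+\frac1w+\frac1{\sqrt n}$.
\end{lemma}
\begin{proof}
We build a matching $M_i$ in the product of $G_1^+,\dots,G_i^+$. Let $M_1$ be a maximum matching of $G_1^+$. For $i\ge2$, consider an edge of $M_{i-1}$, and let $\tau$ be the color of its last coordinate. Extend this edge by every edge of a maximum matching of type $\tau$ in $G_i^+$. All the extensions together form a matching $M_i$.

Block $i$ is independent of $M_{i-1}$, so (P2) gives $\E|M_i|\ge(1-4w^{-4})N_i\,\E|M_{i-1}|$. Therefore, $\E|M_m|\ge(1-4w^{-3})n'$. By Markov's inequality, $|M_m|\ge(1-1/w)n'$ with probability at least $1-4w^{-2}$. We use $M_m$ in every copy, at a cost of $1/(2m+1)$ per edge, and match the other points at a cost of at most $1$ per edge.
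\end{proof}

Call a vertex of the product a survivor if all of its coordinates are survivors. The next lemma shows that every block adds two to the distance between survivors on opposite sides.

\begin{lemma}
\label{lem:far}
In the product of $G_1^-,\dots,G_m^-$, any two survivors on opposite sides are at distance at least $2m+1$.
\end{lemma}
\begin{proof}
Suppose that a walk of length $\ell\le2m$ joins the survivors $(a_1,\dots,a_m)$ and $(b_1,\dots,b_m)$. Then $\ell$ is odd. The $i$th coordinate of the walk is a walk from $a_i$ to $b_i$ in $G_i^-$. Let $\omega_i$ be its sequence of colors. Its sequence of types is $\omega_{i-1}$, where $\omega_0$ consists of $\ell$ copies of one letter.

A \emph{cancellation} deletes two equal adjacent letters from a sequence. Canceling for as long as possible gives a result that does not depend on the order of the cancellations; it is the reduced word in a free product of groups of order two. Let $\ell_i$ be the length of this result for $\omega_i$. Every $\ell_i$ is odd, and $\ell_0=1$.

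Fix $i\ge1$. A vertex has only one edge of each color, so a cancellation in $\omega_i$ removes a step and its immediate reversal. After all cancellations, we still have a walk from $a_i$ to $b_i$ in $G_i^-$, and its length satisfies $1\le\ell_i\le r$. Equal colors have equal types, so the type sequence of this walk arises from $\omega_{i-1}$ by cancellations. By (P1), this type sequence admits one more cancellation. Hence $\ell_{i-1}\le\ell_i-2$.

It follows that $\ell\ge\ell_m\ge2m+1$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:minus}
With probability at least $1-2w^{-2}$, the instance $\mathcal I^-$ has $W\ge1-1/w$.
\end{lemma}
\begin{proof}
The product has at most $2n'mw^{-4}\le2n'w^{-3}$ non-survivors in expectation. With probability at least $1-2w^{-2}$, it has at most $n'/w$, and then all copies together have at most $n/w$. By Lemma~\ref{lem:far}, every pair in $A\times B$ that avoids these vertices has cost $1$.
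\end{proof}

\subsection{Indistinguishability}
\label{sec:switch}
Throughout this section, we assume that $|E|<2^w$. We fix a $w$-DNF $f$ on the edge bits and consider a single phase. Our goal, reached in Lemma~\ref{lem:switch}, is to show that $Y\mapsto f(X\cup(Y\cap S))$ almost always has a decision tree of depth at most $w$. Lemma~\ref{lem:hastad} does not apply directly, because an edge between two unmarked vertices is never fixed to $1$.

We proceed in three steps. First, Lemma~\ref{lem:stable} shows that marking a few more vertices is unlikely to change $f$. Second, Lemma~\ref{lem:label} shows that additional marks can permit any edge set that does not join two prescribed vertices by a short path. Third, Lemma~\ref{lem:few} combines the two to show that only few minimal edge sets can change $f$.

For the labels and the set $H$ of the phase, let $X(Z^*)$ be the set of edges of $H$ that are permitted when $Z^*$ is marked. Thus $X=X(Z)$. The \emph{state} $\xi$ consists of $Z$, the labels of the vertices of $Z$, and $X$. For the analysis only, let $Z'$ be a $\gamma$-random subset of $V\setminus Z$. Conditioned on $\xi$, the following hold independently over vertices and edges:
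\begin{itemize}
\item A vertex outside $Z$ lies in $Z'$ and has any prescribed label with probability $\gamma/(rD)=p$.
\item An edge that is not permitted under $Z$ lies in $H$ with probability $p$. An edge that is permitted under $Z$ lies in $H$ exactly when it lies in $X$.
\end{itemize}
We say that $\xi$ is \emph{stable} if, for every $Y\subseteq E$ with $|Y|\le2w$,
\begin{equation}
\Pr\bigl[f(X(Z\cup Z')\cup Y)\ne f(X\cup Y)\bigm|\xi\bigr]\le\tfrac12. \label{eq:stable}
\end{equation}

\begin{lemma}
\label{lem:stable}
The state is stable with probability at least $1-2^{-w-1}$.
\end{lemma}
\begin{proof}
Fix $Y$. Given all labels and $H$, the presence of an edge in $X(Z^*)$ depends only on which of its end points lie in $Z^*$. Each term of $f$ then depends on at most $2w$ vertex bits. Therefore, $\phi(Z^*)=f(X(Z^*)\cup Y)$ is a $2w$-DNF in the vertex bits.

Let $\theta=1/(20w)$ and $T=3w^2$. We generate $Z$ and $Z'$ as follows. Keep each vertex bit independently with probability $2\delta/(1-\theta)$, and fix the others to $0$. Apply the restriction of Lemma~\ref{lem:hastad} to the kept bits. Let $Z$ be the set of bits fixed to $1$, and let $Z'$ be a $1/(4T)$-random subset of the free bits. A vertex lies in $Z$ with probability $\delta$ and in $Z'$ with probability $(1-\delta)\gamma$, as required.

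Let $\mathcal B$ be the event that the restriction of $\phi$ has decision tree depth at least $T$. By Lemma~\ref{lem:hastad}, $\Pr[\mathcal B]\le2^{-T}$. If $\mathcal B$ fails, the tree reads fewer than $T$ free bits on the all-zero input, and $Z'$ contains one of these with probability at most $1/4$. So the left side of~\eqref{eq:stable} is at most $\Pr[\mathcal B\mid\xi]+1/4$. By Markov's inequality, \eqref{eq:stable} fails for this $Y$ with probability at most $4\cdot2^{-T}$.

There are at most $(|E|+1)^{2w}\le2^{2w^2}$ choices of $Y$. The total failure probability is at most $2^{2-w^2}\le2^{-w-1}$.
\end{proof}

\begin{lemma}
\label{lem:label}
Let $U\subseteq V$ and $L\subseteq E$. Suppose that no path in $L$ of length at most $2r$ joins two distinct vertices of $U$. Then there are labels for $V\setminus U$ with the following property. An edge of $L$ is permitted whenever its end points outside $U$ are marked and have these labels, regardless of the marks and labels on $U$.
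\end{lemma}
\begin{proof}
Let $h(v)$ be the distance from $v$ to $U$ in $L$, possibly infinite. If $v\notin U$ and $h(v)\le r$, then $L$ contains exactly one path of length at most $r$ from $v$ to $U$. Indeed, two such paths with different ends would contradict the hypothesis, and two with the same end would contradict the girth. We give $v$ the label $(h(v),\tau)$, where $\tau$ is the type of the edge at $v$ on this path. If $h(v)>r$, we give $v$ any label of level $r$.

Consider $uv\in L$ with $h(u)\le h(v)$. If $h(u)\ge r$, rule (c) applies. Suppose that $h(u)<r$. Then $v\notin U$, since otherwise $uv$ would join two vertices of $U$. The edge $vu$, followed by a shortest path from $u$ to $U$, is a path of length $h(u)+1\le r$. By uniqueness, this is the path that defines the label of $v$. Hence rule (a) applies if $h(u)=0$, and rule (b) applies otherwise.
\end{proof}

Fix a state. Let $E_0$ be the set of edges with no end point in $Z$, and write $g(Y)=f(X\cup Y)$ for $Y\subseteq E_0$. A \emph{flip at $Y$} is an inclusion-minimal set $P\subseteq E_0\setminus Y$ such that $g(Y\cup P)\ne g(Y)$.

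\begin{lemma}
\label{lem:few}
If the state is stable, then for every $Y\subseteq E_0$ with $|Y|\le w$ and every $\ell\ge1$, there are at most $K^{3\ell}$ flips at $Y$ of size $\ell$.
\end{lemma}
\begin{proof}
Suppose first that $g(Y)=1$, and let $P$ be a flip of size $\ell$. For any proper subset $P'$ of $P$, the set $X\cup Y\cup P'$ satisfies some term of $f$. The first such term contains the negation of an edge of $P\setminus P'$. Starting from $P'=\emptyset$, we can therefore list $P$ one edge at a time, with at most $w$ choices in each step. This gives at most $w^\ell\le K^{3\ell}$ flips.

Now suppose that $g(Y)=0$. For each flip $P$, fix a term that is satisfied by $X\cup Y\cup P$. By minimality, every edge of $P$ occurs positively in this term, so we may assume $\ell\le w$. Let $F_P$ be the set of edges that the term negates. Then $|F_P|\le w$, and $F_P$ is disjoint from $X\cup Y\cup P$. Assume, for a contradiction, that the family $\cP$ of flips of size $\ell$ has more than $K^{3\ell}$ members.

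\emph{Finding a core.} Let $\hat P\subseteq E\cup V$ consist of the edges of $P$ and their end points, so that $|\hat P|\le3\ell$. For $J\subseteq E\cup V$, let $\cP_J=\{P\in\cP: J\subseteq\hat P\}$. Choose an inclusion-maximal set $\Theta$ such that $|\cP_\Theta|\ge K^{-|\Theta|}|\cP|$. Such a set exists because the empty set qualifies. Since $\cP_\Theta$ is non-empty, we have $|\Theta|\le3\ell$, and hence $|\cP_\Theta|>1$. By maximality,
\begin{equation}
|\cP_{\Theta\cup J}|\le K^{-|J|}\,|\cP_\Theta|\qquad\text{for every $J$ disjoint from $\Theta$.} \label{eq:spread}
\end{equation}
Let $C=\Theta\cap E$ and $U=\Theta\cap V$. Then $|U|\le2w$. Two distinct sets of size $\ell$ contain $C$, so $C$ is a proper subset of a flip. Thus $g(Y\cup C)=0$ and $|Y\cup C|\le2w$.

\emph{Discarding short paths.} Call $P\in\cP_\Theta$ \emph{clean} if no path in $P\setminus C$ of length at most $2r$ joins two distinct vertices of $U$. By the girth, the whole host graph has at most $\binom{2w}{2}\le2w^2$ such paths. By~\eqref{eq:spread}, each of them lies in $P\setminus C$ for at most a $1/K$ fraction of the sets $P\in\cP_\Theta$. So the fraction of clean sets is at least $1-2w^2/K=1-pw/15$.

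\emph{Satisfying a term.} For a clean $P$, let $Q_P=\hat P\setminus\Theta$. Apply Lemma~\ref{lem:label} to $U$ and $L=P\setminus C$. Let $\mathcal E_P$ be the event that
\begin{itemize}
\item every vertex of $Q_P$ lies in $Z'$ and has the label given by Lemma~\ref{lem:label},
\item every edge of $Q_P$ lies in $H$, and
\item no edge of $F_P$ lies in $H$.
\end{itemize}
If $\mathcal E_P$ occurs, then $X(Z\cup Z')$ contains $X\cup(P\setminus C)$ and avoids $F_P$. The term fixed for $P$ is then satisfied by $X(Z\cup Z')\cup Y\cup C$. Since $f(X\cup Y\cup C)=0$, stability implies that, conditioned on $\xi$, the union of the events $\mathcal E_P$ has probability at most $1/2$.

We contradict this by a second moment argument, conditioning on $\xi$ throughout. The vertices of $Q_P$ lie outside $Z$. Its edges are not permitted under $Z$, and they do not belong to $F_P$. Therefore,
\[
\Pr[\mathcal E_P]\ge p^{|Q_P|}(1-pw),\qquad
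\Pr[\mathcal E_P\cap\mathcal E_{P'}]\le p^{|Q_P\cup Q_{P'}|}.
\]
Define
\[
\Xi=\frac1{|\cP_\Theta|}\sum_{P\text{ clean}}p^{-|Q_P|}\,\mathbf 1[\mathcal E_P].
\]
Then $\E\,\Xi\ge(1-pw/15)(1-pw)\ge0.99$. Grouping the sets $P'$ by $J=Q_P\cap Q_{P'}$ and using~\eqref{eq:spread}, we get
\[
\E\,\Xi^2\le\frac1{|\cP_\Theta|^2}\sum_{P,P'\text{ clean}}p^{-|Q_P\cap Q_{P'}|}
\le\max_P\sum_{J\subseteq Q_P}(pK)^{-|J|}
\le\Bigl(1+\frac1{30w}\Bigr)^{3w}\le e^{0.1}.
\]
Hence $\Pr[\Xi>0]\ge0.99^2e^{-0.1}>1/2$, which is the desired contradiction.
\end{proof}

\begin{lemma}
\label{lem:switch}
With probability at least $1-2^{-w}$, the function $Y\mapsto f(X\cup(Y\cap S))$ has a decision tree of depth at most $w$.
\end{lemma}
\begin{proof}
Condition on a stable state. Then $S$ is a $q$-random subset of $E_0$. Our tree maintains the set $Y_0$ of queried edges that were found to be present. As long as some flip at $Y_0$ consists of unqueried edges of $S$, the tree queries all edges of the first such flip and updates $Y_0$. When there is no such flip, it outputs $g(Y_0)$. This output is correct: if $g(Y\cap S)\ne g(Y_0)$, then the unqueried set $(Y\cap S)\setminus Y_0$ would contain a flip at $Y_0$.

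Suppose that the depth exceeds $w$. Follow a longest branch until the flip that brings the number of queries above $w$. We obtain disjoint non-empty sets $P_1,\dots,P_h\subseteq S$ and answers $O_i\subseteq P_i$, where $P_i$ is a flip at $O_1\cup\dots\cup O_{i-1}$. Each of these unions has at most $w$ edges, and $j=|P_1|+\dots+|P_h|$ exceeds $w$.

Before $S$ is chosen, we count the possible sequences with a given $j$. There are $2^{j-1}$ choices for the sizes. By Lemma~\ref{lem:few}, there are then at most $(2K^3)^j$ choices for the flips and the answers. The flips of a given sequence lie in $S$ with probability $q^j$. So the depth exceeds $w$ with probability at most
\[
\sum_{j>w}\tfrac12(4K^3q)^j=\sum_{j>w}2^{-j-1}=2^{-w-1}.
\]
Adding the failure probability of Lemma~\ref{lem:stable} proves the lemma.
\end{proof}

\paragraph{Proof of (P3):}
After phase $j$, view every gate as a function of $Y\subseteq E$, by evaluating it on the current $G^-$ together with the undecided edges of $Y$. A phase replaces each such function $f$ by $Y\mapsto f(X\cup(Y\cap S))$. This never increases decision tree depth.

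Suppose that, after phase $j-1$, every gate at height less than $j$ has a decision tree of depth at most $w$. Then every gate at height $j$ is a $w$-DNF or the negation of one. Phase $j$ is independent of the earlier phases. By Lemma~\ref{lem:switch}, such a gate has a tree of depth at most $w$ after phase $j$, except with probability $2^{-w}$.

Therefore, except with probability $s2^{-w}$, the output has a tree of depth at most $w$ after phase $k$. On $Y=\emptyset$ this tree gives the output for $G^-$, and on $Y=S''$ it gives the output for $G^+$. The two agree unless $S''$ contains one of the at most $w$ edges queried on $Y=\emptyset$. This has probability at most $wq\le w^{-2}$, and (P3) follows.

\subsection{Depth}
\label{sec:depth}

\begin{theorem}
\label{thm:main}
There are absolute constants $C_0$ and $n_0$ such that the following holds for all $m\ge1$ and $s\ge n\ge n_0$. Suppose that a randomized circuit of depth $t\ge1$ and size at most $s$ accepts every instance with $W\le\frac1{2m+1}+\frac1{\log n}$ and rejects every instance with $W\ge1-\frac1{\log n}$, in each case with probability at least $0.6$. Then
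\[
t\ge\frac1{C_0}\Bigl(\frac{\log n}{\log\log s}\Bigr)^{1/m}.
\]
\end{theorem}
\begin{proof}
Let $C_0=20000$, and suppose that $(C_0t)^m\log\log s<\log n$. In particular, $t,m\le\log n$. We apply the construction with $w=\lceil4\log s\rceil$ and $k=t+4$, which satisfy $k,2m\le w$.

First, we check that the product fits. By~\eqref{eq:growth}, $wD_i\le(wD_{i-1})^{100k}$, and so $D_m\le w^{(100k)^m}$. Also, $N_i\le4D_i^{8m}\le D_m^{9m}$, and so $n'\le D_m^{9m^2}$. Using $k\le5t$ and $\log w\le2\log\log s$, we obtain
\[
\log\bigl(D_m^{9m^2}\bigr)\le18m^2(500t)^m\log\log s\le\tfrac12(C_0t)^m\log\log s<\tfrac12\log n .
\]
Thus $n'\le\sqrt n$ and $D_m^{2m+1}\le\sqrt n$. Moreover, every host graph has at most $n<2^w$ edges.

Next, we compute the distance matrix from the edge bits of $G_1,\dots,G_m$. A walk in the product of the host graphs is determined by its first vertex and its colors in block $m$. There are at most $2n'D_m^{2m+1}\le2n$ such walks of length at most $2m$, and one AND gate tests whether a given walk is present. A layer of OR gates then decides whether $\mathrm{dist}(u,v)\le\ell$, for all vertices $u,v$ of the product and all $\ell\le2m$. Two more layers determine the exact distance and the bits of $c(u,v)$. All copies of the product share these gates, and all other entries are constants. Feeding the matrix to the given circuit, we obtain a circuit on $G_1,\dots,G_m$ of depth at most $k$ and size at most $s+n^2\le s^3$.

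Now replace $G_i^+$ by $G_i^-$, for one index $i$ at a time. In each step, fix the other blocks and the randomness of the circuit, and apply (P3) to block $i$. It follows that the acceptance probabilities of $\mathcal I^+$ and $\mathcal I^-$ differ by at most
\[
m\bigl(s^32^{-w}+w^{-2}\bigr)\le\frac{\log n}{n}+\frac1w=o(1).
\]
On the other hand, $1/w+1/\sqrt n\le1/\log n$. By Lemmas~\ref{lem:plus} and~\ref{lem:minus}, the acceptance probabilities differ by at least $0.2-6w^{-2}$. This is a contradiction for large $n$.
\end{proof}

For a fixed $0<\eps<1/2$, let $m$ be the least integer with $2m+1>1/\eps$. Then $m\le(1+1/\eps)/2<1/\eps$. By Theorem~\ref{thm:main}, a PRAM needs $\Omega(\log^\eps n)$ time to distinguish $W\le\eps$ from $W\ge1-\eps$.

\section{Extending the Bound to Transport Plans}
\label{sec:extend}
An algorithm such as that of~\cite{lrz} returns a plan, and it need not add up the cost of this plan. We can add it up approximately in constant depth. For any fixed $\beta>0$, circuits of constant depth and polynomial size can count the ones in a bit string within a factor of $1+\beta$~\cite{ab,stockmeyer}. After rounding numbers and writing them in unary, they can estimate the cost of a plan with $O(\log n)$-bit entries within any fixed additive error.

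\begin{theorem}
\label{thm:plans}
Fix $\alpha\ge1$ and $0<\eps<1$, and let $m$ be the least integer with $2m+1>\alpha/(1-\eps)$. Suppose that, on every metric instance and with probability at least $2/3$, a PRAM returns a transport plan of cost at most $\alpha W+\eps$. Then its running time is $\Omega((\log n/\log\log n)^{1/m})$. The same holds if it returns a number between $W$ and $\alpha W+\eps$.
\end{theorem}
\begin{proof}
By the choice of $m$, the constant $\beta=1-\eps-\alpha/(2m+1)$ is positive. On the first class of instances in Theorem~\ref{thm:main}, a correct output has value at most $1-\beta+o(1)$. On the second class, it has value at least $1-o(1)$. We simulate the PRAM by a circuit, estimate the value within $\beta/4$ using a constant number of further layers, and apply Theorem~\ref{thm:main} with $s=n^{O(1)}$.
\end{proof}

Both theorems also hold for points in $\mathbb R^{2n}$ that are given by their coordinates, with the $L_\infty$ distance as the cost. This is because the rows of the distance matrix form an isometric embedding into that space.

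Finally, some restriction on the factor is necessary. The following lemma is a direct combination of known tools, which we record for comparison.

\begin{lemma}
\label{lem:upper}
For every fixed $\eps>0$, a randomized circuit of constant depth and polynomial size returns, with probability at least $2/3$, a number between $W$ and $O(\log n)\,W+\eps$.
\end{lemma}
\begin{proof}
Choose a uniformly random radius in $[\eps/8,\eps/4]$ and a random order of $A\cup B$. Assign every point to the first point within that radius of it. This takes constant depth and gives clusters of diameter at most $\eps/2$. Calinescu, Karloff and Rabani~\cite{ckr} show that it separates $u$ and $v$ with probability $O(c(u,v)\log n/\eps)$.

Let $\sigma=\frac1{2n}\sum_R\bigl||A\cap R|-|B\cap R|\bigr|$, where $R$ ranges over the clusters. Matching as many points as possible inside the clusters gives $W\le\eps/2+\sigma$. Also, $\sigma$ is at most the fraction of edges of an optimal matching whose end points are separated. Thus $\E\sigma=O(W\log n/\eps)$. Approximate counting gives an estimate $\hat\sigma$ with $|\hat\sigma-\sigma|\le\eps/4$. We return $\hat\sigma+3\eps/4$, which lies between $W$ and $\sigma+\eps$. The lemma follows from Markov's inequality.
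\end{proof}

In contrast, Theorem~\ref{thm:main} shows that constant depth and polynomial size force $m=\Omega(\log\log n)$. For a fixed additive error $\eps<1$, the best factor achievable by such circuits therefore lies between $\Omega(\log\log n)$ and $O(\log n)$. Its exact order remains open.

\begin{thebibliography}{99}
\bibitem{ab} M.~Ajtai and M.~Ben-Or. A theorem on probabilistic constant depth computations. In \emph{STOC}, 1984.
\bibitem{alwz} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang. Improved bounds for the sunflower lemma. \emph{Annals of Mathematics}, 194(3), 2021.
\bibitem{abrr} A.~Azarmehr, S.~Behnezhad, M.~Roghani, and A.~Rubinstein. Tight pair query lower bounds for matching and earth mover's distance. In \emph{FOCS}, 2025.
\bibitem{bh} P.~Beame and J.~H{\aa}stad. Optimal bounds for decision problems on the CRCW PRAM. \emph{Journal of the ACM}, 36(3), 1989.
\bibitem{ckr} G.~Calinescu, H.~Karloff, and Y.~Rabani. Approximation algorithms for the 0-extension problem. \emph{SIAM Journal on Computing}, 34(2), 2005.
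\bibitem{cavalar} B.~Cavalar, M.~G\"o\"os, A.~Riazanov, A.~Sofronova, and D.~Sokolov. Monotone circuit complexity of matching. arXiv:2507.16105, 2025.
\bibitem{charikar} M.~Charikar. Similarity estimation techniques from rounding algorithms. In \emph{STOC}, 2002.
\bibitem{es} P.~Erd\H{o}s and H.~Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, 12, 1963.
\bibitem{hastad} J.~H{\aa}stad. Almost optimal lower bounds for small depth circuits. In \emph{STOC}, 1986.
\bibitem{jst} A.~Jambulapati, A.~Sidford, and K.~Tian. A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. In \emph{NeurIPS}, 2019.
\bibitem{kmw} F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer. Local computation: Lower and upper bounds. \emph{Journal of the ACM}, 63(2), 2016.
\bibitem{lrz} N.~Lahn, S.~Raghvendra, and K.~Zhang. A push-relabel based additive approximation for optimal transport. arXiv:2203.03732, 2022.
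\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{rossman} B.~Rossman. The monotone complexity of $k$-clique on random graphs. \emph{SIAM Journal on Computing}, 43(1), 2014.
\bibitem{stockmeyer} L.~Stockmeyer. On approximation algorithms for \#P. \emph{SIAM Journal on Computing}, 14(4), 1985.
\bibitem{sv} L.~Stockmeyer and U.~Vishkin. Simulation of parallel random access machines by circuits. \emph{SIAM Journal on Computing}, 13(2), 1984.
\end{thebibliography}

\end{document}
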